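# Minimum-Information LQG Control: A Generic High-Rate Dichotomy for the Optimality of Linear Retentive Controllers

Claude

*Autonomous unpublished manuscript*

*Abstract*— A retentive controller pays for the information that it draws from its sensors and from its own memory. Fox and Tishby described the structure of the best linear-Gaussian time-invariant (LTI) controller of this kind, and left open when it is optimal among all controllers. We study this question for stabilizable and detectable LQG tasks with positive definite noise and cost matrices, whose Kalman filter starts in steady state. At every cost level, an LTI controller whose order exceeds the number of sensors is suboptimal. Conversely, suppose that the dynamics, input and observation matrices have rank equal to the state dimension, and that the allowed cost is close enough to the classic optimum. Then an explicit LTI controller is exactly optimal among all nonlinear and time-varying retentive controllers. For almost every task we obtain a complete answer at high rates: LTI controllers are optimal if and only if the plant has at least as many sensors, and at least as many actuators, as states.

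## I. INTRODUCTION

An agent that sees its environment through noisy sensors benefits from remembering what it has seen. Memory, however, is itself a channel, leading from the agent's past to its present. When communication is scarce, the agent must choose what to keep as well as what to observe.

Fox and Tishby [1], [2] formulated this trade-off for linear-quadratic-Gaussian (LQG) control. Their retentive controller is charged, in each step, the mutual information between its inputs (old memory and new observation) and its outputs (new memory and control). Within the linear-Gaussian time-invariant (LTI) class, they reduced this problem to the memoryless one, gave necessary optimality conditions, and showed that a plant with $n$ states needs at most $n$ active modes. Their conditions do not certify a global optimum, even within that class. They also left open when the restriction to LTI controllers loses nothing [2, Section III-A].

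The corresponding question is settled when memory is free. Tanaka, Mohajerin Esfahani and Mitter [3] proved that linear-Gaussian policies minimize directed information. That theory now extends to coding bounds [4], side information [5], [6] and nonlinear plants [7], but it does not charge for retention. Per-step information constraints were studied for scalar, fully observed LQG plants in [8]. Costly memory appears in forecasting, with linear-Gaussian memory structures [9], and in models with intrinsically noisy memory [10]. On the negative side, linear laws can fail without perfect recall [11], for instance when a variable is relayed through a chain of Gaussian channels [12], [13]. To our knowledge, none of this work decides the question of [2].

This paper has three contributions, all under Assumption 1 below. First, we give two conditions that an LTI controller must satisfy to be optimal among all retentive controllers. They hold at every rate, and they bound the order of such a controller by the number of sensors.

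Second, for plants whose observation matrix has rank $n$, we give matrix inequalities that certify an LTI controller as globally optimal. Its competitors may be nonlinear and time-varying, with arbitrary memory spaces.

Third, we show that these results meet at high rates. For almost every task with $n$ states, $k$ sensors and $\ell$ actuators, and every cost level close enough to the classic optimum, an optimal LTI controller exists if and only if $\min(k,\ell)\ge n$.

Section II sets up the problem, Section III states the results and Section IV applies them to two examples. The longer proofs are in the appendices.

## II. PRELIMINARIES

### A. Control task

*Definition 1:* An LQG task has state $x_t\in\mathbb R^n$, observation $y_t\in\mathbb R^k$ and control $u_t\in\mathbb R^\ell$, with

$$x_{t+1}=Ax_t+Bu_t+\xi_t,\qquad y_t=Cx_t+\epsilon_t. \tag{1}$$

The noises $\xi_t\sim\mathcal N(0,\Sigma_\xi)$ and $\epsilon_t\sim\mathcal N(0,\Sigma_\epsilon)$ are independent of all earlier variables. The cost rate is $\mathcal J_t=\frac12(x_t^\intercal Qx_t+u_t^\intercal Ru_t)$, and a controller $\pi$ incurs

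$$\mathcal J_\pi=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[\mathcal J_t].$$

*Assumption 1:* The matrices $\Sigma_\xi,\Sigma_\epsilon,Q,R$ are positive definite, $(A,B)$ is stabilizable and $(A,C)$ is detectable. The process starts with $u_0=0$ and $x_0\sim\mathcal N(0,\Pi_0)$, where $\Pi_0$ is the steady-state posterior error covariance of the Kalman filter.

This assumption is in force throughout. Let $P_0$ be the steady-state prior error covariance and $K_0$ the Kalman gain. The Kalman estimate starts at $\hat x_0=0$ and obeys

$$\hat x_t=A\hat x_{t-1}+Bu_{t-1}+K_0\nu_t,\qquad \nu_t=y_t-C(A\hat x_{t-1}+Bu_{t-1}). \tag{2}$$

Under any causal controller, the error $x_t-\hat x_t\sim\mathcal N(0,\Pi_0)$ and the innovation $\nu_{t+1}\sim\mathcal N(0,\Sigma_\nu)$ are independent of the controller's history up to time $t$.

Let $S_0$ be the stabilizing solution of the control Riccati equation, and put

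$$\Theta_0=R+B^\intercal S_0B,\qquad L_0=-\Theta_0^{-1}B^\intercal S_0A,\qquad N_0=L_0^\intercal\Theta_0L_0.$$

The classic controller $u_t=L_0\hat x_t$ attains the least possible cost $\mathcal J_0$. Write $\langle X\rangle_M=\mathbb E[X^\intercal MX]$. Every stationary closed loop with finite second moments satisfies

$$\mathcal J_\pi=\mathcal J_0+\tfrac12\langle u_t-L_0\hat x_t\rangle_{\Theta_0}. \tag{3}$$

With $F_0=(I-K_0C)(A+BL_0)$, let $n_0\le n$ be the rank of the Hankel matrix $[L_0F_0^{i+j}K_0]_{i,j\ge0}$. This is the dimension of a minimal realization of $(F_0,K_0,L_0)$.

### B. Bounded retentive control

*Definition 2:* A retentive controller has a memory state $z_t$ in a standard Borel space, with $z_0$ constant. It draws $z_t$ from a kernel $\pi_t(\cdot\,|v_t)$, where $v_t=(z_{t-1},y_t)$, and outputs a control $u_t$ that is a function of $z_t$. Its information rate is

$$\mathcal I_\pi=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathcal I_t,\qquad \mathcal I_t=\mathbb I[v_t;z_t]. \tag{4}$$

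This is the model of [2, Definition 4]. A randomized control can be appended to $z_t$ without changing the rate [2, Lemma 1].

*Definition 3:* An LTI controller has $z_t\in\mathbb R^d$ for some $d\ge0$, with $z_0=0$ and

$$z_t=Fz_{t-1}+Gy_t+\zeta_t,\qquad u_t=Lz_t, \tag{5}$$

where $\zeta_t\sim\mathcal N(0,\Sigma_\zeta)$ is independent noise, $\Sigma_\zeta\succ0$, and the closed loop is stable. Its *order*, or number of active modes, is $\operatorname{rank}[F\ \ G]$. It is *reduced* if, in the stationary regime, the pair $(\mathbb E[x_t|z_t],u_t)$ determines $z_t$.

The requirement $\Sigma_\zeta\succ0$ loses nothing. Any stable law of the form (5) with a finite stationary rate satisfies it once $z_t$ is restricted to its stationary support. The cost and rate of an LTI controller equal their stationary values.

*Problem 1:* Given $c>\mathcal J_0$, minimize $\mathcal I_\pi$ over all retentive controllers with $\mathcal J_\pi\le c$. Denote the infimum by $\mathcal I^*(c)$.

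*Problem 2:* Do the same over LTI controllers, as in [2]. Denote the infimum by $\mathcal I^{\rm LTI}(c)$.

*Lemma 1:* For every $c>\mathcal J_0$, Problem 2 has a finite value, attained by a reduced LTI controller.

*Proof:* See Appendix I. □

## III. OPTIMALITY OF LTI CONTROLLERS

### A. Necessary conditions

*Theorem 1:* Let $\pi$ be an LTI controller with $L\ne0$. Suppose that, in its stationary regime, at least one of the following conditions fails:

$$\operatorname{Cov}\begin{bmatrix}z_t\\ z_{t+1}\end{bmatrix}\succeq\begin{bmatrix}\Sigma_\zeta&0\\0&\Sigma_\zeta\end{bmatrix}, \tag{6a}$$

$$\mathbb E[y_{t+1}|z_t]\ \text{ is a function of }u_t. \tag{6b}$$

Then there is a time-periodic retentive controller $\pi'$ with both $\mathcal J_{\pi'}<\mathcal J_\pi$ and $\mathcal I_{\pi'}<\mathcal I_\pi$.

*Proof:* See Appendix II. □

The two conditions correspond to two ways of saving information. When (6a) fails, a fine pattern written into the memory distribution survives the next observation and makes the memory cheaper to copy. We exploit this with a sinusoidal perturbation, a weak form of quantization, in the spirit of the perturbations of Gaussian laws in [14]. When (6b) fails, part of the memory is not needed for the present control and is correlated with the next observation. It can then be binned, as in Wyner–Ziv coding [15].

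*Corollary 1:* An LTI controller of order greater than $k$ does not solve Problem 1 for any $c$. If $\operatorname{rank}(CA)=n$, the same holds for a reduced LTI controller of order greater than $\ell$.

*Proof:* If $L=0$, the controller with $d=0$ has the same cost and a smaller rate. So assume $L\neq0$.

If the order exceeds $k$, there is a vector $\alpha$ with $\alpha^\intercal G=0$ and $\alpha^\intercal F\ne0$. Then $\alpha^\intercal z_{t+1}-\alpha^\intercal Fz_t$ has variance $\alpha^\intercal\Sigma_\zeta\alpha$. Condition (6a) requires at least $\alpha^\intercal(\Sigma_\zeta+F\Sigma_\zeta F^\intercal)\alpha$, so it fails.

If the order exceeds $\ell$, there is $a\ne0$ with $La=0$. Write $\mathbb E[x_t|z_t]=Mz_t$. A reduced controller has $Ma\ne0$. Since $\mathbb E[y_{t+1}|z_t]=C(AM+BL)z_t$ and $CAMa\ne0$, condition (6b) fails. □

### B. Sufficient conditions

In this subsection $\operatorname{rank}C=n$. Put $\Gamma=(C^\intercal\Sigma_\epsilon^{-1}C)^{-1}$. The statistic $o_t=\Gamma C^\intercal\Sigma_\epsilon^{-1}y_t$ equals $x_t$ plus independent noise of covariance $\Gamma$.

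*Definition 4:* A full-order fixed point at $\beta>0$ consists of matrices $P\succ0$, $S\succ0$ and $\Sigma\succ D\succ0$ that satisfy the forward equations

$$
\begin{aligned}
&K=P(P+\Gamma)^{-1},\qquad V=KP,\qquad \Pi=P-V,\\
&P=A(\Pi+D)A^\intercal+\Sigma_\xi,\\
&\Sigma=\bar A(\Sigma-D)\bar A^\intercal+V
\end{aligned}\tag{7}
$$

and the backward equations

$$
\begin{aligned}
&\Theta=R+B^\intercal SB,\qquad L=-\Theta^{-1}B^\intercal SA,\qquad N=L^\intercal\Theta L,\\
&S=Q+\beta^{-1}\Sigma^{-1}+A^\intercal SA-N,\\
&D^{-1}=\beta N+\Phi^\intercal Z\Phi.
\end{aligned}\tag{8}
$$

Here $\bar A=A+BL$, $\Phi=(I-K)A$ and $Z=D^{-1}-\Sigma^{-1}$.

A fixed point defines a controller $\pi_\beta$, which has the estimate–compress–act form of [2]:

$$
\begin{aligned}
s_t&=\bar Az_{t-1}+K(o_t-\bar Az_{t-1}),\\
z_t&=(I-D\Sigma^{-1})s_t+\zeta_t,\qquad \Sigma_\zeta=D-D\Sigma^{-1}D,\\
u_t&=Lz_t.
\end{aligned}\tag{9}
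$$

By (7), the closed loop preserves the law under which $z_t\sim\mathcal N(0,\Sigma-D)$ and $x_t-z_t\sim\mathcal N(0,\Pi+D)$ are independent. Its driving noise is nondegenerate, so it is stable by Lyapunov's theorem. In the stationary regime, $s_t=\mathbb E[x_t|v_t]$ has covariance $\Sigma$, the compression error $s_t-z_t$ has covariance $D$, and

$$\mathcal I_{\pi_\beta}=\tfrac12\log\bigl(|\Sigma|/|D|\bigr).$$

*Theorem 2:* Let $\operatorname{rank}C=n$ and take a full-order fixed point at $\beta$. Suppose that there are $\lambda,\varepsilon>0$ and $\kappa,\rho\in(0,1)$ such that, with $\gamma=3/(1-\rho)^3$,

$$\Pi-\Pi_0\prec\lambda D, \tag{10a}$$

$$\lambda^{-1}\Phi^\intercal D^{-1}\Phi+A^\intercal P^{-1}A\preceq\frac{\kappa}{\lambda+1}D^{-1}, \tag{10b}$$

$$\bar A\Sigma\bar A^\intercal\preceq\rho^2\Sigma,\qquad D\preceq\varepsilon V, \tag{10c}$$

$$2\gamma\Bigl(\frac1{(1-\kappa)\lambda}+\varepsilon\Bigr)\le1-\kappa,\qquad \gamma B^\intercal V^{-1}B\preceq\beta\Theta. \tag{10d}$$

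Then every retentive controller $\pi$ satisfies

$$\mathcal I_\pi+\beta\mathcal J_\pi\ge\mathcal I_{\pi_\beta}+\beta\mathcal J_{\pi_\beta}.$$

In particular, $\pi_\beta$ solves Problems 1 and 2 for $c=\mathcal J_{\pi_\beta}$.

*Proof:* See Appendix III. □

A nonlinear controller can gain in two ways. A non-Gaussian estimate is cheaper to compress than a Gaussian one, and a non-Gaussian error lets a nonlinear filter beat the linear one. The proof shows that both gains must be paid for earlier, through a non-Gaussian compression error or a deviation from the linear control law. Under (10), the payment is at least as large as the gains.

### C. The high-rate regime

Put $\bar A_0=A+BL_0$ and $\Phi_0=(I-K_0C)A$. Both are stable, so the equations

$$\Sigma_0=\bar A_0\Sigma_0\bar A_0^\intercal+P_0-\Pi_0,\qquad \Omega_0=\Phi_0^\intercal\Omega_0\Phi_0+N_0 \tag{11}$$

have unique solutions. The matrix $\Sigma_0$ is the covariance of the classic estimate, and $\Omega_0$ measures the total future cost of an error written into memory.

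*Theorem 3:* For tasks satisfying Assumption 1, the following hold.

1) Suppose that $A$, $B$ and $C$ have rank $n$. Then there is $c_0>\mathcal J_0$ such that, for every $c\in(\mathcal J_0,c_0)$, a controller of the form (9) solves Problem 1. As $c\downarrow\mathcal J_0$,

$$\mathcal I^*(c)=\mathcal I^{\rm LTI}(c)=\frac n2\log\frac{n}{2(c-\mathcal J_0)}+\frac12\log|\Sigma_0\Omega_0|+O(c-\mathcal J_0). \tag{12}$$

2) Suppose that $n_0>k$, or that $n_0>\ell$ and $\operatorname{rank}(CA)=n$. Then there is $c_0>\mathcal J_0$ such that $\mathcal I^*(c)<\mathcal I^{\rm LTI}(c)$ for every $c\in(\mathcal J_0,c_0)$.

3) Fix $n,k,\ell\ge1$. Lebesgue-almost every task falls under part 1 if $\min(k,\ell)\ge n$, and under part 2 otherwise.

*Proof:* See Appendix IV. □

The product of two Gramians in (12) is analogous to the one that governs roundoff noise in digital filters [16].

## IV. EXAMPLES

The double mass-spring-damper system of [2, Section IV] has $n=4$ and $k=\ell=2$. The LTI controller computed there passes through orders 1 to 4 as $\beta$ grows. Condition (6a) fails for every controller of order 3 or 4, by the proof of Corollary 1. Hence every point on the retentive cost-information curve of [2] beyond the third phase transition can be improved in both coordinates.

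Theorem 2 can apply at moderate rates. Consider the scalar task with

$$A=B=C=R=1,\qquad \Sigma_\xi=2.98,\qquad \Sigma_\epsilon=4/3,\qquad Q=2.235.$$

Equations (7) and (8) are solved exactly by

$$P=4,\qquad S=3,\qquad D=0.02,\qquad \Sigma=47.98/15,\qquad \beta=200/(3\Sigma).$$

These values give $V=3$, $\Pi=1$, $\Theta=4$ and $\bar A=\Phi=1/4$. Take $\lambda=35$, $\varepsilon=1/150$ and $\kappa=\rho=1/4$, so that $\gamma=64/9$.

Since $P_0\ge\Sigma_\xi$, we have $\Pi_0>0.9$, which gives (10a). Condition (10b) reads $36/560+36/200\le1/4$, and (10c) holds with equality. In (10d), the first left-hand side is below $0.64<3/4$, and the second is below $2.4<\beta\Theta$. Thus (9), at about 3.66 bits per step, is optimal among all retentive controllers.

## V. DISCUSSION

When memory is free, linear-Gaussian control is optimal regardless of the numbers of sensors and actuators [3]. Once retention is charged, this remains true at high rates, for generic tasks, exactly when every state direction is both sensed and actuated in each step. Memory that new observations do not refresh invites quantization. Memory that the present control does not use invites binning.

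Several questions remain open. Theorem 1 gives a strict improvement but no useful estimate of its size. The improving controller is periodic, and we have not shown that a time-invariant ergodic one exists. At intermediate rates there is a gap between the necessary conditions (6) and the sufficient conditions (10). Finally, Theorem 3 leaves a null set of tasks undecided.

## APPENDIX I
## PROOF OF LEMMA 1

The classic controller, with small nondegenerate noise added to its memory, is feasible and has a finite rate.

Take a minimizing sequence. For each of its members, in the stationary regime, put $m_t=\mathbb E[x_t|z_t]$ and $w_t=(m_t,u_t)$. Also put $\bar m=Am_0+Bu_0$, $P=\operatorname{Cov}(x_1-\bar m)$ and

$$s=\bar m+PC^\intercal(CPC^\intercal+\Sigma_\epsilon)^{-1}(y_1-C\bar m),$$

so that $s=\mathbb E[x_1|z_0,y_1]$. The centered Gaussian vector $(x_0,w_0,\xi_0,\epsilon_1,w_1)$ has three properties:

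1) $(x_0,w_0)$, $\xi_0$ and $\epsilon_1$ are independent, and $(x_1,w_1)$ has the law of $(x_0,w_0)$.
2) $x_0-m_0$ is uncorrelated with $w_0$.
3) $x_1-s$ is uncorrelated with $w_1$.

By data processing, $\mathbb I[w_0,y_1;w_1]\le\mathcal I_\pi$.

These vectors have a fixed dimension, and their covariances are bounded because $Q,R\succ0$. Pass to a convergent subsequence. The three properties and the cost constraint persist in the limit. Mutual information is weakly lower semicontinuous, so the limit has $\mathbb I[w_0,y_1;w_1]\le\mathcal I^{\rm LTI}(c)$.

In the limit, properties 1 and 2 give $s=\mathbb E[x_1|w_0,y_1]$. Property 3 then makes $w_1$ independent of $x_1$ given $(w_0,y_1)$. Use the conditional law of $w_1$ given $(w_0,y_1)$ as a memory update on the support of $w_0$. This update has the form (5) and preserves the law of $(x_0,w_0)$. Its noise is nondegenerate because its rate is finite.

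The closed loop has nondegenerate noise and a stationary covariance, so it is stable. The controller is reduced by property 2. □

## APPENDIX II
## PROOF OF THEOREM 1

### A. Two-step detours

Let $\chi_t=(x_t,z_t)$, let $\mathcal A$ be the closed-loop matrix of $\pi$, and let $q=\mathcal N(0,\Sigma_z)$ be the stationary law of $z_t$. For any kernel $\pi_t$, any reference law $q_t$ and any law of $v_t$,

$$\mathcal I_t\le\mathbb E\,\mathbb D[\pi_t(\cdot|v_t)\,\|\,q_t], \tag{II.1}$$

with equality when $q_t$ is the law of $z_t$. For weights $w=(w_I,w_J)\ge0$, put

$$\phi_t=w_I\bigl(\mathbb D[\pi_t(\cdot|v_t)\|q_t]-\mathcal I_\pi\bigr)+w_J(\mathcal J_t-\mathcal J_\pi).$$

An *ordinary step* uses the kernel of $\pi$ and the reference $q$. With ordinary steps only, define

$$\Psi(\chi)=\sum_{t\ge1}\mathbb E[\phi_t|\chi_0=\chi].$$

By stability, this series converges to an even quadratic polynomial. Every ordinary step satisfies

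$$\mathbb E[\phi_t+\Psi(\chi_t)|\chi_{t-1}]=\Psi(\chi_{t-1}). \tag{II.2}$$

A *detour* consists of two consecutive steps with kernels $\pi_1,\pi_2$ and references $q_1,q_2$ on $\mathbb R^d$, still with $u_t=Lz_t$. We require the second moment of $\pi_t(\cdot|v)$ and its divergence from $q_t$ to be $O(1+|v|^2)$. Under a detour, put

$$\Delta_w(\chi)=\mathbb E[\phi_1+\phi_2+\Psi(\chi_2)|\chi_0=\chi]-\Psi(\chi).$$

This function is $O(1+|\chi|^2)$. Its mean $\bar\Delta_w$ under the stationary law of $\pi$ is linear in $w$, so $\bar\Delta_w=w\cdot\bar\Delta$ for some $\bar\Delta\in\mathbb R^2$.

*Lemma II.1:* If every nonzero $w\ge0$ admits a detour with $\bar\Delta_w<0$, then the conclusion of Theorem 1 holds.

*Proof:* By the separating hyperplane theorem, the convex hull of the vectors $\bar\Delta$ meets the open negative quadrant. Taking rational coefficients, we obtain a finite list of detours, with repetitions, whose vectors sum to a point of that quadrant. Let $\pi'$ cycle through this list, starting one detour every $T$ steps and taking ordinary steps otherwise.

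Given $\chi_{jT+2}$, the state $\chi_{(j+1)T}$ is Gaussian with mean $\mathcal A^{T-2}\chi_{jT+2}$. As $T\to\infty$, its covariance tends to the stationary one, which is positive definite. A detour increases second moments at most affinely, and $\mathcal A^{T-2}\to0$. Hence, for large $T$, the second moments of $\chi_t$ are bounded uniformly in $t$ and $T$. The conditional means above therefore tend to 0 in $L^2$, uniformly in $j$.

The integral of $\Delta_w$ against a nondegenerate Gaussian law is continuous in the mean and covariance, and grows at most quadratically in the mean. Thus $\mathbb E\Delta_w(\chi_{jT})\to\bar\Delta_w$ for each listed detour, uniformly in $j\ge1$.

By (II.2), the sum of $\mathbb E\phi_t$ over whole cycles equals the sum of the corresponding terms $\mathbb E\Delta_w(\chi_{jT})$, up to a bounded remainder. For large fixed $T$, the long-term average of $\mathbb E\phi_t$ is therefore negative for both $w=(1,0)$ and $w=(0,1)$. Now apply (II.1). □

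When $w_I=0$, take the detour that halves the covariance of $\zeta_1$ and changes nothing else. The closed loop is linear and $\zeta_1$ is independent of the other noises, so its contribution to the total cost is halved. This gives

$$\bar\Delta_w\le-\tfrac14w_J\operatorname{tr}(L^\intercal RL\Sigma_\zeta)<0.$$

It remains to treat $w_I=1$ with arbitrary $w_J\ge0$. From here on, expectations refer to the stationary process of $\pi$.

### B. When (6a) fails

Put $\mu_t=Fz_{t-1}+Gy_t$. Choose $\alpha_1,\alpha_2$ with

$$\operatorname{Var}(\alpha_1^\intercal z_1-\alpha_2^\intercal z_2)<\alpha_1^\intercal\Sigma_\zeta\alpha_1+\alpha_2^\intercal\Sigma_\zeta\alpha_2.$$

With sums over $t=1,2$, define

$$
\begin{aligned}
\sigma&=\tfrac12\textstyle\sum_t\operatorname{Var}(\alpha_t^\intercal z_t),& b&=\operatorname{Cov}(\alpha_1^\intercal z_1,\alpha_2^\intercal z_2),\\
\sigma'&=\tfrac12\textstyle\sum_t\operatorname{Var}(\alpha_t^\intercal\mu_t),& b'&=\operatorname{Cov}(\alpha_1^\intercal\mu_1,\alpha_2^\intercal\mu_2).
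\end{aligned}
$$

The choice of $\alpha_1,\alpha_2$ and the Cauchy–Schwarz inequality give

$$b>\sigma'\ge|b'|. \tag{II.3}$$

For a frequency $\omega\ge1$, put $\varrho_t=\exp(-\frac12\omega^2\alpha_t^\intercal\Sigma_\zeta\alpha_t)$ and

$$f_t=\sin(\omega\alpha_t^\intercal z_t),\qquad \bar f_t=\mathbb E[f_t|v_t]=\varrho_t\sin(\omega\alpha_t^\intercal\mu_t).$$

For $|\theta_1|,|\theta_2|\le\frac12$, the densities

$$\pi_t=\pi\,\frac{1+\theta_tf_t}{1+\theta_t\bar f_t},\qquad q_t=q\,(1+\theta_tf_t)$$

define a detour. A change of measure gives

$$\bar\Delta_w=\mathbb E\Bigl[\Bigl(\prod_t\frac{1+\theta_tf_t}{1+\theta_t\bar f_t}\Bigr)\Bigl(Y-\sum_t\log(1+\theta_t\bar f_t)\Bigr)\Bigr],$$

where

$$Y=\sum_t\Bigl(\log\frac{\pi(z_t|v_t)}{q(z_t)}-\mathcal I_\pi+w_J(\mathcal J_t-\mathcal J_\pi)\Bigr)+\Psi(\chi_2)-\Psi(\chi_0).$$

The variable $Y$ is an even quadratic polynomial in the Gaussian path, with mean 0.

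Expand in $\theta$ with $\omega$ fixed. The linear terms vanish because $f_t$ and $\bar f_t$ are odd. Since $f_t-\bar f_t$ has mean 0 given all variables preceding $z_t$, we obtain

$$\bar\Delta_w=c_{11}\theta_1^2+c_{12}\theta_1\theta_2+c_{22}\theta_2^2+O(|\theta|^3),$$

with

$$
\begin{aligned}
c_{tt}&=\tfrac12\mathbb E[\bar f_t^2]-\mathbb E[\bar f_t(f_t-\bar f_t)Y],\\
c_{12}&=\mathbb E[(f_1-\bar f_1)(f_2-\bar f_2)Y]-\mathbb E[(f_1-\bar f_1)f_2].
\end{aligned}
$$

For any linear function $X$ of the path, $\mathbb E[Y|X]$ is a multiple of $X^2-\operatorname{Var}X$. Therefore

$$\mathbb E[Y\cos\omega X]=c_X\,\omega^2e^{-\omega^2\operatorname{Var}(X)/2}, \tag{II.4}$$

with $c_X$ independent of $\omega$.

The product $\bar f_tf_t$ is $\varrho_t/2$ times a difference of two such cosines, each with $\operatorname{Var}X\ge\alpha_t^\intercal\Sigma_\zeta\alpha_t$. Together with $|\bar f_t|\le\varrho_t$, this gives $c_{tt}=O(\omega^2\varrho_t^2)$.

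By (II.4), the first term of $c_{12}$ is a finite linear combination of functions $\omega^2e^{-s\omega^2}$. The second is given by

$$\mathbb E[(f_1-\bar f_1)f_2]=e^{-\sigma\omega^2}\bigl(\sinh(b\omega^2)-\sinh(b'\omega^2)\bigr).$$

By (II.3), after like terms are collected, the function $e^{-(\sigma-b)\omega^2}$ appears in $c_{12}$ with coefficient $-\frac12$. Distinct functions of the forms $e^{-s\omega^2}$ and $\omega^2e^{-s\omega^2}$ have distinct orders of growth. Hence, for some $c'>0$ and all large $\omega$,

$$|c_{12}|\ge c'e^{-(\sigma-b)\omega^2}=c'\varrho_1\varrho_2\,e^{(b-\sigma')\omega^2}.$$

Since $b>\sigma'$, we have $c_{12}^2>4|c_{11}c_{22}|$ for large $\omega$. The quadratic form is then indefinite, and a suitable small $\theta$ gives $\bar\Delta_w<0$.

### C. When (6b) fails

Given $z_1$, the observation $y_2$ has law $\mathcal N(Hz_1,\Sigma')$ for some $H$ and some $\Sigma'\succ0$. Choose $a$ with $La=0$, $Ha\ne0$ and $a^\intercal\Sigma_z^{-1}a=1$. Put

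$$p(z)=a^\intercal\Sigma_z^{-1}z,\qquad \mathsf Rz=z-2p(z)a,\qquad h=(Ha)^\intercal\Sigma'^{-1}Ha>0.$$

The reflection $\mathsf R$ preserves both $q$ and the control, and it reverses the sign of $p$.

Fix a large $r$ and let $p_r=\Pr(|p(z_1)|>r)$. The detour, coupled to the stationary process, is as follows.

1) Draw $z_1$ as $\pi$ does. Store $z_1'=\mathsf Rz_1$ if $p(z_1)<-r$, and store $z_1'=z_1$ otherwise. Let $q_1$ be the law of $z_1'$.
2) If $p(z_1')>r$, let $\hat z$ be whichever of $z_1'$ and $\mathsf Rz_1'$ gives $y_2$ the greater likelihood. Otherwise let $\hat z=z_1'$. Store $F\hat z+Gy_2+\zeta_2$, and let $q_2=q$.

The growth conditions on a detour hold, by data processing in the case of the first divergence. The variables $u_1,x_2,y_2$ are unchanged. Given $z_1$ with $|p(z_1)|>r$, the error event $\hat z\ne z_1$ has probability at most $e^{-hr^2/2}$.

Given $z_1'$, the variables $z_1$, $v_1$, $y_2$ form a Markov chain. When $p(z_1')>r$, the two possible values of $z_1$ are equally likely. Data processing and Fano's inequality give, as $r\to\infty$,

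$$\mathbb I[v_1;z_1]-\mathbb I[v_1;z_1']=\mathbb I[v_1;z_1|z_1']\ge\mathbb I[y_2;z_1|z_1']\ge p_r(\log2-o(1)).$$

All other terms of $\bar\Delta_w$ change only on the error event. There they change by at most a fixed quadratic function of the Gaussian path. By Hölder's inequality, their total change is

$$O\bigl((p_re^{-hr^2/2})^{1-\vartheta}\bigr)$$

for every $\vartheta\in(0,1)$. Since $p_r\ge e^{-r^2}$ for large $r$, this is $o(p_r)$ when $\vartheta$ is small. Hence $\bar\Delta_w\le-p_r(\log2-o(1))<0$.

In both cases, Lemma II.1 completes the proof. □

## APPENDIX III
## PROOF OF THEOREM 2

### A. Tools

Write $\mathbb D[X|U\,\|\,\Sigma]$ for the expected Kullback–Leibler divergence of the law of $X$ given $U$ from $\mathcal N(0,\Sigma)$. We omit $U$ when there is no conditioning. Refining $U$ cannot decrease this quantity. If $\mu$ is a function of $U$, then

$$\mathbb D[X+\mu|U\|\Sigma]=\mathbb D[X|U\|\Sigma]+\mathbb E[\mu^\intercal\Sigma^{-1}X]+\tfrac12\langle\mu\rangle_{\Sigma^{-1}}. \tag{III.1}$$

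In particular, $\langle\mathbb E[X|U]\rangle_{\Sigma^{-1}}\le2\,\mathbb D[X|U\|\Sigma]$.

Let $\mathbb W_\Sigma$ be the quadratic Wasserstein distance for the norm $(x^\intercal\Sigma^{-1}x)^{1/2}$, and let $h$ denote differential entropy. We use three known facts about square-integrable random vectors. We also apply them to conditional laws and then average.

*Fact 1 (Talagrand [17]):* $\mathbb W_\Sigma(X,\mathcal N(0,\Sigma))^2\le2\,\mathbb D[X\|\Sigma]$.

*Fact 2:* Let $\Sigma_1,\Sigma_2\succ0$ and $M\Sigma_1M^\intercal\preceq\kappa\Sigma_2$, with $0<\kappa<1$. If $W\sim\mathcal N(0,\Sigma_2-M\Sigma_1M^\intercal)$ is independent of $X$, then

$$\mathbb D[MX+W\|\Sigma_2]\le\kappa\,\mathbb D[X\|\Sigma_1].$$

Indeed, the Ornstein–Uhlenbeck step $X'=\sqrt\kappa X+\mathcal N(0,(1-\kappa)\Sigma_1)$ contracts the divergence by the factor $\kappa$ [18, Chapter 5]. Data processing then applies to $MX'/\sqrt\kappa+\mathcal N(0,\Sigma_2-M\Sigma_1M^\intercal/\kappa)$.

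*Fact 3 (Atalik, Köse and Gastpar [19]):* Suppose that $h(X)$ is finite and $Y=X+W$, with $W\sim\mathcal N(0,\Gamma)$ independent of $X$ and $\Gamma\succ0$. Then

$$h(\mathbb E[X|Y])\ge2h(X)-h(Y).$$

The next lemma is a form of the shifted composition argument of Altschuler and Chewi [20].

*Lemma III.1:* Let $\Sigma_1\succeq0$ and $\Sigma_2\succ0$. For square-integrable $X,W$, put $b=\mathbb D[W|X\|\Sigma_2]$ and $w=\mathbb W_{\Sigma_2}(X,\mathcal N(0,\Sigma_1))$. Then

$$2\,\mathbb D[X+W\|\Sigma_1+\Sigma_2]\le(\sqrt{2b}+w)^2.$$

If $\mathbb E[W|X]=0$, the right-hand side can be replaced by $2b+w^2$.

*Proof:* Couple $X'\sim\mathcal N(0,\Sigma_1)$ optimally with $X$, conditionally independently of $W$ given $X$. Let $W'\sim\mathcal N(0,\Sigma_2)$ be independent of these variables. Compare the laws of $(X,X',X+W)$ and $(X,X',X'+W')$. Data processing and (III.1) give

$$\mathbb D[X+W\|\Sigma_1+\Sigma_2]\le b+\mathbb E\bigl[(X-X')^\intercal\Sigma_2^{-1}\mathbb E[W|X]\bigr]+\tfrac12w^2.$$

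The middle term is at most $w\sqrt{2b}$, and it vanishes when $\mathbb E[W|X]=0$. □

### B. Decomposition of the Lagrangian

The residual $y_t-Co_t$ is independent noise, which a controller could generate internally without raising its rate. We may therefore assume $y_t=o_t$, that is, $C=I$ and $\Sigma_\epsilon=\Gamma$.

Let $\pi$ be any retentive controller with finite cost and rate. Then every $x_t$ and $u_t$ is square-integrable, and every $\mathcal I_t$ is finite. Define the estimators

$$m_t=\mathbb E[x_t|z_t],\qquad s_t=\mathbb E[x_t|v_t],\qquad \bar m_t=Am_{t-1}+Bu_{t-1}$$

and the deviations

$$
\begin{aligned}
\delta_t&=x_t-s_t,& e_t&=s_t-m_t,\\
r_t&=u_t-Lm_t,& \eta_t&=s_t-\bar m_t-K(y_t-\bar m_t).
\end{aligned}
$$

We have $\mathbb E[\delta_t|v_t,z_t]=0$, $\mathbb E[e_t|z_t]=0$ and $\mathbb E[s_t|z_{t-1}]=\bar m_t$. Put

$$\mathsf g_t=\mathbb D[s_t\|\Sigma],\qquad \mathsf d_t=\mathbb D[e_t|z_t\|D].$$

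Both are finite. Indeed, Fact 3 and $h(x_t|z_{t-1})\ge h(\xi_{t-1})$ give $h(s_t)>-\infty$, and $\mathbb I[s_t;z_t]\le\mathcal I_t<\infty$. Moreover,

$$\mathcal I_t\ge\mathbb I[s_t;z_t]=\tfrac12\log\frac{|\Sigma|}{|D|}+\tfrac12\langle s_t\rangle_{\Sigma^{-1}}-\tfrac12\langle e_t\rangle_{D^{-1}}+\mathsf d_t-\mathsf g_t. \tag{III.2}$$

By orthogonality, $\langle s_t\rangle_{\Sigma^{-1}}=\langle x_t\rangle_{\Sigma^{-1}}-\langle\delta_t\rangle_{\Sigma^{-1}}$. Completing the square with the Riccati equation in (8) gives

$$\langle x_t\rangle_{Q+\beta^{-1}\Sigma^{-1}}+\langle u_t\rangle_R=\langle x_t\rangle_S-\langle x_{t+1}\rangle_S+\langle r_t\rangle_\Theta+\langle e_t\rangle_N+\langle\delta_t\rangle_N+\operatorname{tr}(S\Sigma_\xi).$$

Add $\beta\mathbb E\mathcal J_t$ to (III.2) and substitute these two identities. By the last equation of (8), the terms in $e_t$ and $\delta_t$ sum to

$$\tfrac12\langle e_t\rangle_{\beta N-D^{-1}}+\tfrac12\langle\delta_t\rangle_{\beta N-\Sigma^{-1}}=\tfrac12\langle\delta_t\rangle_Z-\tfrac12\langle\Phi(\delta_t+e_t)\rangle_Z.$$

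Next,

$$\delta_{t+1}+\eta_{t+1}=\Phi(\delta_t+e_t)+(I-K)\xi_t-K\epsilon_{t+1},$$

and the terms on each side are mutually uncorrelated. With $\Lambda_t=\frac\beta2\langle x_t\rangle_S+\frac12\langle\delta_t\rangle_Z$, it follows that

$$\mathcal I_t+\beta\mathbb E\mathcal J_t\ge f+\Lambda_t-\Lambda_{t+1}+\tfrac\beta2\langle r_t\rangle_\Theta+\mathsf d_t-\mathsf g_t-\tfrac12\langle\eta_{t+1}\rangle_Z, \tag{III.3}$$

where the constant $f$ depends on neither $\pi$ nor $t$.

For $\pi_\beta$ in its stationary regime, (III.3) is an equality, $\Lambda_t$ is constant and the last four terms vanish. Hence $f=\mathcal I_{\pi_\beta}+\beta\mathcal J_{\pi_\beta}$.

It remains to bound the two negative terms. Below, sums run over $1\le t\le T$, and $O(1)$ denotes a quantity bounded in $T$.

### C. The gain from nonlinear filtering

By (10a), $\Upsilon=\lambda D-(\Pi-\Pi_0)$ is positive definite. Let $x'_t=\hat x_t+\upsilon_t$, where the variables $\upsilon_t\sim\mathcal N(0,\Upsilon)$ are independent of each other and of the process. Put

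$$\mathsf a_t=\mathbb D[x'_t-m_t|z_t\|(\lambda+1)D],\qquad \mathsf b_t=\mathbb D[x'_t-s_t|v_t\|\lambda D].$$

Note that $\mathsf a_0<\infty$.

Given $v_t$, the vector $x'_t-s_t$ has mean 0 and is independent of $z_t$. Conditionally on $z_t$, apply the second part of Lemma III.1 with $X=e_t$, $W=x'_t-s_t$, $\Sigma_1=D$ and $\Sigma_2=\lambda D$. Together with Fact 1, this gives

$$\mathsf a_t\le\mathsf b_t+\mathsf d_t/\lambda. \tag{III.4}$$

Now consider the vectors

$$O_1=\begin{bmatrix}x'_{t+1}-s_{t+1}+\eta_{t+1}\\ y_{t+1}-\bar m_{t+1}\end{bmatrix},\qquad O_2=x_{t+1}-\bar m_{t+1}.$$

By (1) and (2), $O_i=M_i(\hat x_t-m_t)+W_i$, where

$$M_1=\begin{bmatrix}\Phi\\A\end{bmatrix},\qquad W_1=\begin{bmatrix}(K_0-K)\nu_{t+1}+\upsilon_{t+1}\\ \nu_{t+1}\end{bmatrix},$$

$$M_2=A,\qquad W_2=A(x_t-\hat x_t)+\xi_t.$$

Each $W_i$ is Gaussian and independent of $(\hat x_t,z_t)$. Its covariance does not depend on the controller, so we can compute it from $\pi_\beta$ in the stationary regime. There $\hat x_t-m_t$ has covariance $\Pi-\Pi_0+D=(\lambda+1)D-\Upsilon$, while $O_1$ and $O_2$ have covariances

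$$\Xi_1=\operatorname{diag}(\lambda D,\,P+\Gamma),\qquad \Xi_2=P.$$

Thus

$$\operatorname{Cov}W_i=M_i\Upsilon M_i^\intercal+\bigl[\Xi_i-(\lambda+1)M_iDM_i^\intercal\bigr].$$

Condition (10b) gives $M_i^\intercal\Xi_i^{-1}M_i\preceq\frac\kappa{\lambda+1}D^{-1}$, or equivalently $(\lambda+1)M_iDM_i^\intercal\preceq\kappa\Xi_i$. Therefore, under $\pi$ and given $z_t$, the vector $O_i$ has the law of $M_i(x'_t-m_t)$ plus independent Gaussian noise with the bracketed covariance. Fact 2 yields

$$\mathbb D[O_i|z_t\|\Xi_i]\le\kappa\,\mathsf a_t,\qquad i=1,2. \tag{III.5}$$

For $i=1$, apply the chain rule, discard the divergence of the second component and use (III.1). This gives

$$\mathsf b_{t+1}+\frac1{2\lambda}\langle\eta_{t+1}\rangle_{D^{-1}}\le\kappa\,\mathsf a_t. \tag{III.6}$$

By (III.4) and (III.6), all $\mathsf a_t$ and $\mathsf b_t$ are finite, and

$$\mathsf a_t\le\kappa\mathsf a_{t-1}+\mathsf d_t/\lambda,\qquad \lambda\mathsf b_{t+1}+\tfrac12\langle\eta_{t+1}\rangle_{D^{-1}}\le\kappa\lambda\mathsf b_t+\kappa\mathsf d_t.$$

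Summing these inequalities, we obtain

$$\sum\mathsf a_t\le\frac{\sum\mathsf d_t}{(1-\kappa)\lambda}+O(1),\qquad \tfrac12\sum\langle\eta_{t+1}\rangle_{D^{-1}}\le\kappa\sum\mathsf d_t+O(1). \tag{III.7}$$

### D. The gain from a non-Gaussian estimate

We first bound the conditional divergence

$$\mathsf c_t=\mathbb D[s_t-\bar Am_{t-1}|z_{t-1}\|V].$$

Given $z_{t-1}$, apply Fact 3 to $X=x_t-\bar m_t$ and $Y=y_t-\bar m_t$. The corresponding estimate is $\hat X=s_t-\bar m_t$. Since $|V|\,|P+\Gamma|=|P|^2$, we get

$$
\begin{aligned}
&\mathbb D[\hat X|z_{t-1}\|V]+\mathbb D[Y|z_{t-1}\|P+\Gamma]-2\,\mathbb D[X|z_{t-1}\|P]\\
&\qquad\le\tfrac12\langle\hat X\rangle_{V^{-1}}+\tfrac12\langle Y\rangle_{(P+\Gamma)^{-1}}-\langle X\rangle_{P^{-1}}=\tfrac12\langle\eta_t\rangle_{V^{-1}}.
\end{aligned}
$$

The last equality follows by expanding $\eta_t=\hat X-KY$ and using

$$K^\intercal V^{-1}K=(P+\Gamma)^{-1},\qquad V^{-1}K=P^{-1},\qquad \mathbb E[\hat X^\intercal P^{-1}Y]=\langle X\rangle_{P^{-1}}.$$

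Now $s_t-\bar Am_{t-1}=\hat X+Br_{t-1}$. By (III.1), and (III.5) with $i=2$,

$$\mathsf c_t\le2\mathsf a_{t-1}+\tfrac12\langle\eta_t\rangle_{V^{-1}}+\tfrac12\langle Br_{t-1}\rangle_{V^{-1}}. \tag{III.8}$$

We next pass from $\mathsf c_t$ to the marginal divergence $\mathsf g_t$. By (7),

$$U:=V-\bar AD\bar A^\intercal=\Sigma-\bar A\Sigma\bar A^\intercal.$$

Condition (10c) gives $(1-\rho^2)\Sigma\preceq U\preceq\Sigma$ and $D\preceq\varepsilon V\preceq\varepsilon\Sigma$. It also shows that $\bar A$ contracts $\mathbb W_\Sigma$ by the factor $\rho$. Condition (10d) gives $\varepsilon\le1$.

Let $e^\circ\sim\mathcal N(0,D)$ and $w^\circ\sim\mathcal N(0,U)$ be independent, so that $\bar Ae^\circ+w^\circ\sim\mathcal N(0,V)$. Using fresh randomness, draw $\tilde e_t$ from the conditional law of $e^\circ$ given

$$\bar Ae^\circ+w^\circ=s_{t+1}-\bar Am_t,$$

and put $\tilde s_t=m_t+\tilde e_t$. Adjoining the same kernel to two laws preserves their divergence. The chain rule therefore gives $\mathsf c_{t+1}=\mathsf c'+\mathsf c''$, where

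$$\mathsf c'=\mathbb D[\tilde e_t|z_t\|D],\qquad \mathsf c''=\mathbb D[s_{t+1}-\bar A\tilde s_t|z_t,\tilde e_t\|U].$$

Let $w_t$ and $\tilde w_t$ be the $\mathbb W_\Sigma$ distances of $s_t$ and $\tilde s_t$ from $\mathcal N(0,\Sigma)$. Comparing both variables with $m_t+e^\circ$, by Fact 1 given $z_t$, we find

$$\tilde w_t\le w_t+\sqrt{2\varepsilon\mathsf d_t}+\sqrt{2\mathsf c'}.$$

Comparing $s_{t+1}$ with $\bar A\tilde s_t+w^\circ$, by Fact 1 given $(z_t,\tilde e_t)$, we find

$$w_{t+1}\le\rho\tilde w_t+\sqrt{2\mathsf c''}.$$

Finally, Lemma III.1 with $X=\bar A\tilde s_t$, $\Sigma_1=\bar A\Sigma\bar A^\intercal$ and $\Sigma_2=U$ gives

$$\sqrt{2\mathsf g_{t+1}}\le\frac{\rho\,\tilde w_t}{\sqrt{1-\rho^2}}+\sqrt{2\mathsf c''}.$$

Put $j_t=\sqrt{6(\mathsf c_{t+1}+\varepsilon\mathsf d_t)}$. By these three bounds and the Cauchy–Schwarz inequality, both $w_{t+1}$ and $\sqrt{2(1-\rho^2)\mathsf g_{t+1}}$ are at most $\rho w_t+j_t$.

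Hence both are at most $\bar w_{t+1}$, where $\bar w_1=w_1$ and $\bar w_{t+1}=\rho\bar w_t+j_t$. By convexity, $\bar w_{t+1}^2\le\rho\bar w_t^2+j_t^2/(1-\rho)$. Summing over $t<T$ and using $1-\rho^2\ge1-\rho$ yields

$$\sum\mathsf g_t\le\gamma\sum(\mathsf c_t+\varepsilon\mathsf d_t)+O(1). \tag{III.9}$$

### E. Conclusion

Combine (III.7)–(III.9), using $V^{-1}\preceq\varepsilon D^{-1}$ and then (10d):

$$
\begin{aligned}
\sum\mathsf g_t&\le2\gamma\Bigl(\frac1{(1-\kappa)\lambda}+\varepsilon\Bigr)\sum\mathsf d_t+\frac\gamma2\sum\langle Br_t\rangle_{V^{-1}}+O(1)\\
&\le(1-\kappa)\sum\mathsf d_t+\frac\beta2\sum\langle r_t\rangle_\Theta+O(1).
\end{aligned}
$$

Since $Z\preceq D^{-1}$, (III.7) also gives $\frac12\sum\langle\eta_{t+1}\rangle_Z\le\kappa\sum\mathsf d_t+O(1)$. Summing (III.3), we conclude that

$$\sum(\mathcal I_t+\beta\mathbb E\mathcal J_t)\ge Tf-\Lambda_{T+1}-O(1).$$

The quantity $\Lambda_t$ is at most a constant multiple of $\mathbb E|x_t|^2$. Because $\mathcal J_\pi<\infty$ and $Q\succ0$, it is bounded along a subsequence. Dividing by $T$ gives $\mathcal I_\pi+\beta\mathcal J_\pi\ge f$. □

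## APPENDIX IV
## PROOF OF THEOREM 3

### A. Part 1

As in Appendix III, take $C=I$. This reduction leaves $P_0$, $\Pi_0$ and $\Phi_0$ unchanged. The rank assumptions give $P_0-\Pi_0\succ0$ and $N_0\succ0$, so $\Sigma_0,\Omega_0\succ0$.

Put $\tau=1/\beta$ and $D=\tau\Omega^{-1}$. The last equation of (8) becomes

$$\Omega=N+\Phi^\intercal(\Omega-\tau\Sigma^{-1})\Phi.$$

Equations (7) and (8) now form an analytic system in $(P,S,\Sigma,\Omega)$ and $\tau$. At $\tau=0$ it is solved by $(P_0,S_0,\Sigma_0,\Omega_0)$.

The Jacobian at this solution is block triangular. Its diagonal blocks are the maps $X\mapsto X-MXM^\intercal$, with $M$ equal in turn to $A(I-K_0)$, $\bar A_0^\intercal$, $\bar A_0$ and $\Phi_0^\intercal$. These matrices are stable, so the Jacobian is invertible. The implicit function theorem gives an analytic branch of solutions, which are full-order fixed points for small $\tau>0$.

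By (11), there are $\kappa,\rho\in(0,1)$ with

$$\Phi_0^\intercal\Omega_0\Phi_0\prec\kappa\Omega_0,\qquad \bar A_0\Sigma_0\bar A_0^\intercal\prec\rho^2\Sigma_0.$$

Fix $\varepsilon=(1-\kappa)/(4\gamma)$. Then fix $\lambda\ge4\gamma/(1-\kappa)^2$ so large that

$$\frac{\lambda+1}\lambda\,\Phi_0^\intercal\Omega_0\Phi_0\prec\kappa\Omega_0,\qquad \frac{d\Pi}{d\tau}\Big|_{\tau=0}\prec\lambda\Omega_0^{-1}.$$

The first inequality of (10d) holds by these choices. Divide (10a) by $\tau$, and multiply (10b) and the second inequality of (10d) by $\tau$. These conditions and (10c) then hold strictly in the limit $\tau\to0$. Theorem 2 therefore applies for all small $\tau>0$.

To compute the cost, put $E=\Pi-\Pi_0+D$. Under $\pi_\beta$, this is the covariance of $\hat x_t-z_t$, which is uncorrelated with $z_t$. Linearizing (7) gives $E-\Phi_0E\Phi_0^\intercal=D+O(\tau^2)$. Since $L-L_0=O(\tau)$, equations (3) and (11) give

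$$\mathcal J_{\pi_\beta}-\mathcal J_0=\tfrac12\operatorname{tr}(N_0E)+O(\tau^2)=\tfrac12\operatorname{tr}(\Omega_0D)+O(\tau^2)=\tfrac n2\tau+O(\tau^2).$$

By continuity, every $c$ slightly above $\mathcal J_0$ is the cost of such a controller. Its rate is $\frac12\log|\Sigma\Omega|-\frac n2\log\tau$. Eliminating $\tau$ gives (12).

### B. Part 2

Let $\pi$ be the reduced solution of Problem 2 from Lemma 1. In its stationary regime, define for $j\ge0$

$$\mathsf U_j=\mathbb E[u_t\nu_{t-j}^\intercal]\Sigma_\nu^{-1},\qquad \mathsf Y_j=\mathbb E[y_t\nu_{t-j}^\intercal]\Sigma_\nu^{-1},\qquad \mathsf E_j=\mathbb E[(u_t-L_0\hat x_t)\nu_{t-j}^\intercal]\Sigma_\nu^{-1}.$$

By (3) and the Cauchy–Schwarz inequality, $\mathsf E_j\to0$ as $c\downarrow\mathcal J_0$. By (2), $\mathsf Y_0=I$, and each of $\mathsf U_j$ and $\mathsf Y_j$ is an affine function of $\mathsf E_0,\dots,\mathsf E_j$ that depends only on the task. By (5),

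$$\mathsf U_j=\sum_{i=0}^jLF^iG\,\mathsf Y_{j-i}.$$

These equations determine $LF^jG$ recursively as a continuous function of $\mathsf E_0,\dots,\mathsf E_j$. The classic controller satisfies the same equations with every $\mathsf E_j=0$. Hence $LF^jG\to L_0F_0^jK_0$ for each $j$.

A nonzero minor stays nonzero under small perturbations. So, for $c$ close enough to $\mathcal J_0$, the Hankel matrix $[LF^{i+j}G]$ has rank at least $n_0$. Its rank is at most the order of $\pi$, because the columns of every $F^jG$ lie in the range of $[F\ \ G]$.

By Corollary 1, $\pi$ does not solve Problem 1. Thus $\mathcal I^*(c)<\mathcal I_\pi=\mathcal I^{\rm LTI}(c)$.

### C. Part 3

For almost every task, $A$, $B$ and $C$ have maximal rank. This settles the case $\min(k,\ell)\ge n$, and it gives $\operatorname{rank}(CA)=n$ whenever $k\ge n$. It remains to show that $n_0=n$ almost everywhere.

The tasks satisfying Assumption 1 form an open set. This set is connected: scaling $A$ down to 0 preserves stabilizability and detectability, and the tasks with $A=0$ form a convex set. By the implicit function theorem, $(F_0,K_0,L_0)$ is real-analytic on this set. It therefore suffices to find one task at which some $n\times n$ minor of the Hankel matrix is nonzero.

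Let $\mathsf S$ be the cyclic shift on $\mathbb R^n$. Let $E_{11}$ denote a matrix of the required shape whose only nonzero entry is a 1 in position $(1,1)$. Take $A=t\mathsf S$, $B=tE_{11}$ and $C=tE_{11}$, with identity noise and cost matrices. As $t\to0$, both $P_0$ and $S_0$ tend to $I$, so

$$(F_0/t,\ K_0/t,\ L_0/t^2)\to(\mathsf S,\ E_{11},\ -E_{11}\mathsf S).$$

The limiting triple is controllable and observable. Hence $n_0=n$ for all small $t>0$. □
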